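# ON ADMISSIBLE PENALTY APPROXIMATIONS FOR OBSTACLE PROBLEMS GOVERNED BY ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

An exterior penalty usually gives approximations which violate the constraint. Ilioi [9] removed this defect by shifting the penalty into the admissible set. For a membrane with energy $F$ above an obstacle $\delta$, the penalized minimizer is admissible for every shift $\lambda$, provided the weight $c$ of the penalty is at least $\|F'(\delta)\|_\infty$; see also [10]. In the limit this gives the Lewy–Stampacchia bound for the contact force [11]. The proof compares $v$ with $\max(v,\delta)$, and the abstract forms of that bound [6] rest on the same lattice structure. This structure is lost when the unknown is a vector confined to a half-space, such as the displacement of an elastic body. The results on everywhere regularity known to us concern diagonal systems [8] or constraints on the boundary [2], [16]. For coupled systems with interior constraints one has $H^2$ estimates [5], [15], which give a square integrable contact force.

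We ask for which systems, and with which weights, the shifted penalty remains admissible. We consider symmetric, strongly elliptic systems with constant coefficients, and obstacles which are inactive on the boundary. A fixed weight exists for every continuous load if and only if the constrained component decouples from the others (Theorem 1). The main result is that, for all systems close enough to a decoupled one, a fixed weight nevertheless works for all small $\lambda$ when $F'(\delta)$ is Dini continuous (Theorem 2). The contact force is then bounded, although there is no maximum principle. For these systems and merely bounded data, the right order of the weight is $|\log\lambda|$. Some restriction on the coupling is necessary: for a range of Lamé systems in dimension $n\geqslant4$ we construct solutions with an unbounded contact force at a point near which there is no load (Theorem 3). For every Lamé system the solution is still locally of class $C^{1,\alpha}$ (Theorem 4). Whether Dini data admit a fixed weight under strong coupling in dimensions two and three remains open.

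**1.** Let $\Omega\subset R^n$, $n\geqslant2$, be a bounded domain containing the origin, with boundary $\Gamma$ of class $C^\infty$. Let
$$L=-\sum A_{ij}\partial_i\partial_j,\qquad L(\xi)=\sum A_{ij}\xi_i\xi_j,$$
where $A_{ij}=A_{ji}$ are constant symmetric $N\times N$ matrices and $L(\xi)$ is positive definite for $\xi\neq0$. Then $L$ is coercive on $X=H_0^1(\Omega;R^N)$. We use freely the interior and global $W^{2,p}$ estimates, $2\leqslant p<\infty$, for such systems [1]. We write $B_r=\{|x|<r\}$, and $K$ denotes constants which may change from line to line.

Fix a unit vector $e\in R^N$, a load $f\in L^\infty(\Omega;R^N)$ and an obstacle $\delta\in C^2(\bar\Omega)$ with $\delta<0$ on $\Gamma$. Put
$$F(v)=\tfrac12\langle Lv,v\rangle-\int_\Omega f\cdot v\,dx,\qquad C=\{v\in X;\ v\cdot e\geqslant\delta\ \text{a.e.}\}.$$
For $c,\lambda>0$ the penalty of [9] is $p(v,\lambda)=c\|(\delta-v\cdot e+\lambda)_+\|_{L^2}^2/2\lambda$. The problems

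(P) *minimize $F$ on $C$,*

(P$_\lambda$) *minimize $F+p(\cdot,\lambda)$ on $X$*

have unique solutions $u$ and $u_\lambda$. We have $Lu-f=\mu e$, where the *contact force* $\mu\in H^{-1}(\Omega)$ is nonnegative. With
$$g=F'(\delta e)=L(\delta e)-f,\qquad z=u_\lambda-(\delta+\lambda)e,\qquad\varepsilon=\lambda/c,$$
the Euler equation of (P$_\lambda$) becomes
$$Lz+g=me,\qquad m=w_-/\varepsilon,\qquad w=z\cdot e,\tag{1}$$
where $w_-=\max(-w,0)$. Thus $u_\lambda\in C$ if and only if $m\leqslant c$.

If $u_\lambda\in C$, then, as in [9],
$$\tfrac12\langle L(u_\lambda-u),u_\lambda-u\rangle\leqslant F(u_\lambda)-F(u)\leqslant p(u,\lambda)\leqslant c\lambda|\Omega|/2.\tag{2}$$
Hence $\|m-\mu\|_{H^{-1}}\leqslant K\sqrt{c\lambda}$. Fix a nonnegative $\varrho\in C_0^\infty(B_1)$ with integral 1 and $\varrho(0)>0$. The $H^1$ norm of $r^{-n}\varrho(\cdot/r)$ is $O(r^{-1-n/2})$. For small $\lambda$, admissibility therefore implies
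$$\langle\mu,r^{-n}\varrho(\cdot/r)\rangle\leqslant c+K\sqrt c,\qquad r=\lambda^{1/(n+2)}.\tag{3}$$

Our examples are built from functions $z_*\in H^2(B)$, $\mu_*\in L^2(B)$, given on a small ball $B\Subset\Omega$ about the origin, such that $z_*\cdot e$ and $\mu_*$ are nonnegative and have product zero. Take $\zeta\in C_0^\infty(B)$ and $\zeta_1\in C_0^\infty(\Omega)$ with values in $[0,1]$, with $\zeta=1$ near $0$ and $\zeta_1=1$ on $B$. Put
$$\delta=-1,\qquad u=\zeta z_*-\zeta_1e,\qquad\mu=\zeta\mu_*,\qquad f=Lu-\mu e.\tag{4}$$
Then $u\in C$ and $\mu(u\cdot e-\delta)=0$, so $u$ solves (P) with contact force $\mu$.

We call $L$ *decoupled* if there are a vector $b$ with $b\cdot e=1$ and a quadratic form $q$ such that $L(\xi)b=q(\xi)e$ for all $\xi$. In this case $q(\xi)=L(\xi)b\cdot b$ is positive definite.

**Theorem 1.** (i) *If $L$ is decoupled and $c\geqslant\|b\cdot g\|_\infty$, then $u_\lambda\in C$ for every $\lambda>0$.*

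(ii) *If $L$ is not decoupled, let $\delta=-1$ and $0<\tau\leqslant1$. There are $c_0>0$ and a bounded load, continuous if $\tau<1$, such that for small $\lambda$ the inclusion $u_\lambda\in C$ requires $c\geqslant c_0|\log\lambda|^\tau$.*

**Proof.** Part (i) is essentially the scalar result of [9]. Test (1) with $vb$, where $v=(w+\lambda)_-\in H_0^1(\Omega)$. Since $m>c$ where $v>0$,
$$-\int q(\nabla v)\,dx=\int(m-b\cdot g)v\,dx\geqslant0,$$
and so $v=0$.

In case (ii), $e$ belongs to the span of the vectors $A_{ij}v$, $v\perp e$. Otherwise some $b$ with $b\cdot e=1$ would be orthogonal to this span, and every $A_{ij}b$ would be parallel to $e$. Hence there is a homogeneous quadratic vector polynomial $P$ with $P\cdot e=0$ and $LP=e$. As in the classical examples of unbounded second derivatives, take
$$\mu_*=(\log(1/|x|))^\tau,\qquad z_*=\mu_*P.$$
Then $Lz_*-\mu_*e$ is smooth outside the origin and is $O((\log(1/|x|))^{\tau-1})$. The assertion follows from (4) and (3).

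**2.** We now turn to weakly coupled systems. Put $|L-L^0|=\max|A_{ij}-A^0_{ij}|$, and let $\omega(r)$ be the supremum of the essential oscillations of $g$ on the intersections of $\Omega$ with balls of radius $r$.

**Theorem 2.** *Let $L^0$ be decoupled. There is $\kappa>0$, depending only on $L^0$, $e$ and $\Omega$, with the following property. If $|L-L^0|\leqslant\kappa$, then for all $f$, $\delta$ as above there are $K,\lambda_0>0$ such that $u_\lambda\in C$ whenever $\lambda\leqslant\lambda_0$ and*
$$c\geqslant K\Big(1+\int_\lambda^1\omega(r)\,\frac{dr}r\Big).\tag{5}$$

A direct perturbation argument bounds $m$ only in $L^p$, for a range of $p$ which depends on $\kappa$. Instead we follow the solution through all scales about a maximum point of $m$. The idea of tracking its quadratic part comes from [3], and linearization at half-space solutions without a maximum principle is used in [2].

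We first normalize $L^0$. The map $Mv=v+(v\cdot e)(b-e)$ is invertible, with $Me=b$ and $M^Te=e$. Replacing $L,z,g$ by $M^TLM,\ M^{-1}z,\ M^Tg$ preserves (1) and $m$. After a linear change of $x$, which only affects the constant in (5), we may assume
$$L^0(\xi)e=|\xi|^2e.$$
Write $v^\perp=v-(v\cdot e)e$. Then $L^0$ commutes with $v\mapsto v^\perp$, and $e\cdot L^0v=-\Delta(v\cdot e)$.

Put $S_rv(x)=r^{-2}v(rx)$. If $z$ solves (1), then so does $S_rz$, with $g(r\,\cdot)$, $m(r\,\cdot)$, $\varepsilon/r^2$ in place of $g$, $m$, $\varepsilon$.

Given a constant vector $g_0$, a *flat solution of amplitude* $t>0$ is a function
$$H(x)=\frac t2(x\cdot\nu-d)_+^2\,L(\nu)^{-1}e+P(x),$$
where $|\nu|=1$, $d\in R$, and $P$ is a polynomial of degree at most two with $P\cdot e=0$ and $LP+g_0=te$. With $h=H\cdot e$ and $m_H=t\chi_{\{x\cdot\nu<d\}}$ we have
$$LH+g_0=m_He,\qquad h\geqslant0,\qquad m_Hh=0.$$
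The maps $S_r$ preserve flat solutions and their amplitudes. Since $\sum A_{ii}$ is positive definite, for $L$ near $L^0$
$$v\mapsto(L(|x|^2v))^\perp\ \text{ has a uniformly bounded inverse on }\{v;\ v\perp e\}.\tag{6}$$

**Lemma 1.** *There are $\theta,\eta\in\,]0,1/8]$, depending only on $L^0$ and $e$, with the following property. Let $|L-L^0|\leqslant\eta$, let $z$ solve (1) in $B_1$ with $m\leqslant1$ and $w(0)\leqslant0$, and let $H$ be a flat solution of amplitude $t\in[1/10,1]$. Suppose that*
$$\|z-H\|_{L^2(B_1)}\leqslant E\leqslant\eta,\qquad\|g-g_0\|_{L^\infty(B_1)}+\sqrt\varepsilon\leqslant\eta E.$$
*Then some flat solution $H'$, of amplitude $t'$, satisfies $\|S_\theta z-H'\|_{L^2(B_1)}\leqslant E/2$ and $|t'-t|\leqslant E$.*

**Proof.** The number $\theta$ is chosen below. Suppose that there is a sequence of counterexamples with $\eta\to0$. We omit its index and pass to subsequences when needed.

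Since $L(z-H)$ is bounded, $z-H\to0$ locally uniformly in $B_1$. Hence $h(0)\leqslant o(1)$ and $d\geqslant-o(1)$. Replacing $d$ by $\min(d,1)$ does not change $H$ in $B_1$. So we may assume $d\to d_*\in[0,1]$ and $\nu\to\nu_*$.

Put $y=(z-H)/E$. Since $w\geqslant-\varepsilon$,
$$(m-m_H)(w-h)\leqslant-m_Hw\leqslant2\varepsilon-m_H|w|.$$
For $\zeta\in C_0^\infty(B_1)$ we have $\langle L(\zeta y),\zeta y\rangle=\int(\zeta^2Ly\cdot y+L(\nabla\zeta)y\cdot y)\,dx$. Together these give
$$\int|\nabla(\zeta y)|^2dx+E^{-2}\int\zeta^2m_H|w|\,dx\leqslant K(\zeta).\tag{7}$$
Thus $y\to y_*$ weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$, with $\|y_*\|_{L^2(B_1)}\leqslant1$. From $(Ly)^\perp\to0$ we get $L^0y_*^\perp=0$.

Where $x\cdot\nu<d$ we have $w=E\,y\cdot e$, so (7) shows that $y_*\cdot e=0$ for $x\cdot\nu_*<d_*$. On each compact subset of $B_1\cap\{x\cdot\nu_*>d_*\}$ we eventually have $m=m_H=0$, so $y_*\cdot e$ is harmonic there.

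Let $\Pi$ be the second order Taylor polynomial of $y_*^\perp$ at $0$; then $L^0\Pi=0$. If $d_*<\theta$, extend the harmonic function by odd reflection and expand it at $d_*\nu_*$. We obtain $\alpha\in R$ and $\beta\perp\nu_*$ such that
$$|y_*-\Pi-(x\cdot\nu_*-d_*)_+(\alpha+\beta\cdot x)e|\leqslant K\theta^3\quad\text{in }B_\theta,\tag{8}$$
with $K$ independent of $\theta$ and of the sequence. If $d_*\geqslant\theta$, then (8) holds with $\alpha=0$, $\beta=0$.

By (6) there are vectors $v\perp e$, $v\to0$, such that $L(\Pi+|x|^2v)$ is a multiple of $e$; this multiple tends to zero. Define a flat solution $\tilde H$ by
$$\tilde P=P+E(\Pi+|x|^2v),\qquad\tilde\nu=\frac{\nu+E\beta/t}{|\nu+E\beta/t|},\qquad\tilde d=d-E\alpha/t.$$
Its amplitude is $t'=t+o(E)$. On the unit sphere $L(\cdot)^{-1}e\to e$ in $C^1$. Therefore, uniformly in $B_1$,
$$(\tilde H-H)/E\to\Pi+(x\cdot\nu_*-d_*)_+(\alpha+\beta\cdot x)e.$$
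By (8), $\limsup E^{-1}\|S_\theta z-S_\theta\tilde H\|_{L^2(B_1)}\leqslant K\theta$. Choosing $K\theta<1/2$ and $H'=S_\theta\tilde H$, we reach a contradiction.

**Lemma 2.** *There is $\sigma>0$, depending only on $L^0$ and $e$, with the following property. Let $|L-L^0|\leqslant\sigma$, and let $z$ be a bounded solution of (1) in $B_1$, with $g$ bounded and $m\leqslant m(0)$. Then*
$$\sigma\,m(0)\leqslant\|z\|_\infty+\|g\|_\infty+\int_{\min(\sqrt\varepsilon,1)}^1\omega_0(r)\,\frac{dr}r,\tag{9}$$
*where $\omega_0(r)$ is the essential oscillation of $g$ on $B_r$.*

**Proof.** Equation (1) is positively homogeneous in $(z,g,m)$. If the lemma fails, there is therefore a sequence along which $L\to L^0$, $m(0)=1$, and the right side of (9) tends to zero. Then $w\geqslant w(0)=-\varepsilon$, $\nabla w(0)=0$ and $\varepsilon\to0$. Let $g_0$ be the mean of $g$ on $B_{\sqrt\varepsilon}$, so that $|g-g_0|\leqslant\omega_0(r)$ a.e. in $B_r$ for $r\geqslant\sqrt\varepsilon$.

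*a) The quadratic part.* Let $G$ be an even fundamental matrix of $L$, vanishing at infinity if $n\geqslant3$ and with mean zero on the unit sphere if $n=2$. Its gradient is the inverse Fourier transform of $i\xi L(\xi)^{-1}$. So $\nabla G$ is homogeneous of degree $1-n$, and outside the origin it depends continuously on $L$, together with all its derivatives. The second derivatives of $G$ have mean zero on spheres. For $L=L^0$, the vector $Ge$ is the Newtonian kernel times $e$.

Put $\varphi=me-g=Lz$ in $B_1$ and $\varphi=0$ elsewhere. As $m\geqslant0$ is bounded and tends to zero in distributions, $\varphi\to0$ in every $L^p$, $p<\infty$. Hence $z=G*\varphi+z^0$, where $Lz^0=0$ in $B_1$ and $z^0\to0$ in $C^3(\bar B_{1/2})$. For $0<r\leqslant1/2$ define
$$T_r(x)=\frac{z(0)}{r^2}+\frac{\nabla z(0)x}r+\frac12\sum x_ix_j\Big(\partial_{ij}z^0(0)+\int_{|\xi|>r}\partial_{ij}G(\xi)\varphi(\xi)\,d\xi\Big),$$
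and $y_r=S_rz-T_r$. Then $LT_r=0$ and $Ly_r=\varphi(r\,\cdot)$. For $r|x|\leqslant1/2$,
$$y_r(x)=\int\mathcal G(x,\xi)\varphi(r\xi)\,d\xi+O(r|x|^3),\tag{10}$$
where
$$\mathcal G(x,\xi)=G(x-\xi)-G(-\xi)-\sum x_i\partial_iG(-\xi)-\tfrac12\chi_{\{|\xi|>1\}}\sum x_ix_j\partial_{ij}G(\xi).$$
The gradient of $G$ is locally integrable and $\mathcal G=O(|\xi|^{-n-1})$ at infinity. So, for bounded $x$, the kernel $\mathcal G(x,\cdot)$ is bounded in $L^1(R^n)$ and depends continuously on $L$ in this norm. In particular $y_r$ is locally bounded, uniformly in $r$.

Put $Q_r=D^2(T_r\cdot e)$ and $t(r)=\operatorname{tr}Q_r$. Then
$$S_rw(x)=-\varepsilon/r^2+\tfrac12Q_rx\cdot x+y_r(x)\cdot e.\tag{11}$$
Since $w\geqslant-\varepsilon$, the eigenvalues of $Q_r$ are bounded from below. Hence $|Q_r|\leqslant K$ whenever $t(r)\leqslant1/2$.

*b) Limits.* Let $r\to0$ along the sequence, with $r\geqslant\sqrt\varepsilon$ and $t(r)\leqslant1/2$. For a subsequence, $Q_r$ and $\varepsilon/r^2$ converge, $t(r)\to t_*$, and $m(r\,\cdot)\to m_*$ weakly-star. Also $y_r\to y_*$ and $S_rw\to W$ in $C^1_{loc}(R^n)$ and weakly in $W^{2,p}_{loc}$. By (10) and (11),
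$$\Delta W=t_*-m_*,\qquad y_*^\perp=0,\qquad\text{and}\quad y_*=0\ \text{ if }\ m_*=0.\tag{12}$$

We shall twice use the following observation:

$(*)$ *If $\Delta W=t_*-W_-/\varepsilon_*$ near $0$ and $W\geqslant W(0)=-\varepsilon_*$, with $\varepsilon_*>0$, then $t_*\geqslant1$.*

Indeed, $W$ is of class $C^2$ and $\Delta W(0)\geqslant0$. Since $t_*\leqslant1/2$, it follows that $\varepsilon/r^2\to0$ for every sequence of radii as above. In particular $t(\sqrt\varepsilon)>1/2$ eventually.

The function $t(r)$ is continuous, and it tends to zero uniformly on each interval $[r_0,1/2]$, $r_0>0$. Let $r_1$ be the largest radius with $t(r_1)=1/2$, and $r_2$ the smallest radius above $r_1$ with $t(r_2)=1/4$. Then
$$1/4\leqslant t(r)\leqslant1/2\ \text{ on }[r_1,r_2],\qquad r_2\to0,\qquad\varepsilon/r_1^2\to0.$$

*c) Thin contact.* Suppose first that
$$\sup\{|y_r(\xi)|;\ |\xi|=1,\ r_1\leqslant r\leqslant r_2\}\to0.\tag{13}$$
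Let $dS$ be the normalized measure on the unit sphere, and $\bar m(r)=\int m(r\xi)\,dS$. We differentiate $Q_r$ and use the zero mean of $D^2G$ to replace $g$ by $g-g_0$. For almost every $r\in[r_1,r_2]$ this gives
$$-r\frac{dQ_r}{dr}=\int\big(n\,\xi\otimes\xi-I+o(1)\big)m(r\xi)\,dS+O(\omega_0(r)),\tag{14}$$
with $o(1)$ uniform in $\xi$ and independent of $r$.

If $m(r\xi)>0$, then $S_rw(\xi)<0$, so $Q_r\xi\cdot\xi\leqslant o(1)$ by (11) and (13). Take the Frobenius product of (14) with $Q_r$. Since $t(r)\geqslant1/4$, we eventually get
$$-\frac r2\frac d{dr}|Q_r|^2\leqslant-\frac18\bar m(r)+K\omega_0(r).$$
(The same sign underlies the monotonicity formula of [13].) As $Q_r$ is bounded, $\int_{r_1}^{r_2}\bar m(r)\,dr/r\leqslant K$. But $n\,\xi\otimes\xi-I$ has trace zero, so the trace of (14) gives
$$\frac14=t(r_1)-t(r_2)\leqslant o(1)\int_{r_1}^{r_2}\bar m(r)\frac{dr}r+K\int_{r_1}^{r_2}\omega_0(r)\frac{dr}r\to0.$$
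Thus (13) is false.

*d) Thick contact.* We can therefore choose a subsequence and radii $r\in[r_1,r_2]$ for which $y_*\neq0$, and hence $m_*\neq0$. Here $W\geqslant0$, $W(0)=0$, and $m_*=0$ on $\{W>0\}$. As $\Delta W=0$ a.e. on $\{W=0\}$, we obtain
$$\Delta W=t_*\chi_{\{W>0\}}\ \text{ in }R^n,\qquad1/4\leqslant t_*\leqslant1/2,\qquad|\{W=0\}|>0.$$

We use two theorems of Caffarelli ([4]; [14], Chapters 3 and 5). First, a nonnegative entire solution of this equation which vanishes at some point is convex. Second, if $0\in\partial\{W>0\}$, then along some sequence $\rho\to0$ the functions $S_\rho W$ converge locally uniformly, either to $\frac{t_*}2(x\cdot\nu)_+^2$ with $|\nu|=1$, or to a nonzero quadratic polynomial.

In our case $\{W=0\}$ is convex, contains $0$ and has interior points. Every $S_\rho W$, $\rho\leqslant1$, vanishes on this set, which excludes the polynomial. If $0\notin\partial\{W>0\}$, then $S_\rho W=0$ in $B_1$ for small $\rho$. In both cases we can fix $\rho$, $\nu$ and $d\in\{0,1\}$ such that
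$$\big\|S_\rho W-\tfrac{t_*}2(x\cdot\nu-d)_+^2\big\|_{L^2(B_1)}<\eta/4,$$
with $\eta$ from Lemma 1.

Since $LT_r=0$, we have $L(T_r^\perp)=\sum(Q_r)_{ij}A_{ij}e\to t_*e$; also $g_0\to0$. By (6) there are $v\perp e$, $v\to0$, such that $P=S_\rho T_r^\perp+|x|^2v$ satisfies $LP+g_0=t_0e$, with $t_0\to t_*$. Let $H_0$ be the flat solution given by $P,\nu,d$. Because $y_*^\perp=0$, eventually
$$\|S_{\rho r}z-H_0\|_{L^2(B_1)}\leqslant\eta/4.$$

*e) Descent to the scale $\sqrt\varepsilon$.* Put $s_j=\rho r\theta^j$ and $R=16/\eta^2$. Let $J$ be the last index with $s_J\geqslant R\sqrt\varepsilon$; it exists because $\varepsilon/r^2\to0$. Put
$$a_j=(\omega_0(s_j)+\sqrt\varepsilon/s_j)/\eta,\qquad E_0=\eta/4,\qquad E_{j+1}=E_j/2+a_{j+1}.$$
Since $\omega_0$ is nondecreasing, $\sum_{j\leqslant J}\omega_0(s_j)\leqslant K\int_{\sqrt\varepsilon}^1\omega_0(s)\,ds/s\to0$. Also $\sum_{j\leqslant J}\sqrt\varepsilon/s_j\leqslant2/R$. So eventually
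$$\sum_{j\leqslant J}a_j\leqslant\eta/4,\qquad a_j\leqslant E_j,\qquad\sum_{j\leqslant J}E_j\leqslant\eta\leqslant1/8.$$
By induction, Lemma 1 gives flat solutions $H_j$, $j\leqslant J$, with $\|S_{s_j}z-H_j\|_{L^2(B_1)}\leqslant E_j$. Their amplitudes satisfy $|t_j-t_0|\leqslant1/8$, and so remain in $[1/10,3/4]$.

Write $s=s_J$, $H=H_J$ and $h=H\cdot e$. The function $S_sz-H$ is bounded in $W^{2,p}_{loc}(B_1)$ for every finite $p$. Hence $h(0)$ is bounded, and so $h$ is bounded in $W^{2,\infty}(B_1)$. Since $L\to L^0$, we have in $L^p_{loc}$
$$-\Delta(S_sw-h)=m(s\,\cdot)-m_H+o(1),\qquad\Delta h=t_J-m_H+o(1).$$
Moreover $\varepsilon/s^2$ lies between $\theta^2/R^2$ and $1/R^2$. Thus a subsequence of $S_sw$ converges in $C^1_{loc}$ to a function satisfying the hypotheses of $(*)$, with $\lim t_J\leqslant3/4$ in place of $t_*$. This contradiction proves the lemma.

**Proof of Theorem 2.** Take $\lambda_0=\min(1,\frac12\min_\Gamma|\delta|)$. For $\lambda\leqslant\lambda_0$ we have $w\geqslant\lambda_0$ on $\Gamma$. By bootstrapping, $u_\lambda\in W^{2,p}(\Omega)$ for every finite $p$. Fix $p=2n$ and multiply (1) by $m^{p-1}e$. Since $\int\nabla w\cdot\nabla(m^{p-1})\,dx\leqslant0$,
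$$\|m\|_p\leqslant\|g\|_p+K\kappa\|D^2z\|_p\leqslant\|g\|_p+K\kappa\big(\|m\|_p+\|f\|_p+\|D^2\delta\|_p\big).$$
Here $K$ depends only on $L^0$ and $\Omega$, for $L$ in a neighbourhood of $L^0$. Choose $\kappa\leqslant\sigma$ so small that this holds and $K\kappa\leqslant1/2$.

Then $m$ is bounded in $L^p$, and $z$ in $C^1(\bar\Omega)$, independently of $c$ and $\lambda$. Hence $m=0$ within a fixed distance $d_0\leqslant1$ of $\Gamma$. If $m\neq0$, we apply Lemma 2, after rescaling, in the ball of radius $d_0$ about a maximum point of $m$. For $c\geqslant1$ it gives
$$\max m\leqslant K_1\Big(1+\int_{\sqrt{\lambda/c}}^1\omega(r)\frac{dr}r\Big)\leqslant K_1\Big(1+\int_\lambda^1\omega(r)\frac{dr}r\Big)+K_1\|g\|_\infty\log c.$$
If $K$ in (5) is large enough, each of the last two terms is at most $c/2$. Thus $m\leqslant c$, and the theorem is proved.

**Consequence.** *Let $L$ be as in Theorem 2. If $\int_0^1\omega(r)\,dr/r<\infty$, then there is a fixed $c$ such that $0\leqslant\mu\leqslant c$ and, for all $\lambda\leqslant\lambda_0$,*
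$$u_\lambda\in C,\qquad0\leqslant F(u_\lambda)-F(u)\leqslant c\lambda|\Omega|/2.$$
*For arbitrary bounded $g$, the weight $c=K|\log\lambda|$ ensures admissibility for small $\lambda$. This order cannot be lowered unless $L$ is decoupled.*

**Proof.** In the first case the right side of (5) is bounded, and (2) gives $m\to\mu$ in $H^{-1}$. In the second case we use $\omega\leqslant2\|g\|_\infty$ and Theorem 1 (ii) with $\tau=1$.

**3.** As an example we take the Lamé system
$$Lv=-\Delta v-k\nabla\operatorname{div}v,\qquad N=n,\quad k>-1.\tag{15}$$
Here $L(\xi)b=|\xi|^2b+k(\xi\cdot b)\xi$, so $L$ is decoupled only for $k=0$. Theorem 1 (ii) applies for every $k\neq0$, and Theorem 2 for small $|k|$. We show that Theorem 2 does not extend to all $k$.

**Theorem 3.** *Let $n\geqslant4$, $-1<k<-2/3$ and $\delta=-1$. There are $\gamma\in\,]1,2[$, $c_0>0$ and a Hölder continuous load, vanishing near the origin, with the following properties. Near the origin $u+e$ is a nonzero homogeneous function of degree $\gamma$, and $\mu$ is unbounded. For small $\lambda$ the inclusion $u_\lambda\in C$ requires*
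$$c\geqslant c_0\lambda^{-(2-\gamma)/(n+2)}.$$
*Moreover, every $\gamma\in\,]1,2[$ occurs in this way for some $k\in\,]-1,0[$.*

**Proof.** We construct functions $z_*$, $\mu_*\neq0$ on $R^4$, homogeneous of degrees $\gamma$ and $\gamma-2$, such that $Lz_*=\mu_*e$, while $z_*\cdot e$ and $\mu_*$ are nonnegative with product zero. For $n>4$ we add idle variables and zero components. The gradient of $z_*$ will be locally Hölder continuous, so (4) and (3) then give the assertions.

After a rotation, $e=e_4$. Put $s=(1+k)^{-1/2}>1$. Write $x=(x',t)$, $r=|x'|$ and $r+it=\rho\exp(i\vartheta)$, $|\vartheta|\leqslant\pi/2$. Since $x'\in R^3$,
$$\Delta\big(\phi(r,t)/r\big)=(\phi_{rr}+\phi_{tt})/r.$$

*a) The angle.* For $1<\gamma<2$ let
$$R(\vartheta)=\frac{\cos(\gamma+1)\vartheta}{\cos(\gamma-1)\vartheta},\qquad D(\vartheta)=\sin2\gamma\vartheta+\gamma\sin2\vartheta,$$
so that $R'=-D/\cos^2(\gamma-1)\vartheta$. The function $D$ is positive on $]0,\pi/(2\gamma)]$ and negative at $\pi/2$. In between,
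$$D'=4\gamma\cos(\gamma+1)\vartheta\,\cos(\gamma-1)\vartheta<0.$$
So $D$ has a single zero $a$ in $]0,\pi/2[$. It exceeds $\pi/(2\gamma)$ and depends continuously on $\gamma$. At $a$ the function $R$ attains its minimum, and $R(a)<R(\pi/2)=-1$. (The equation $D(a)=0$ is the classical one for a clamped wedge; see [12].) Put
$$\beta=\pi/2-a,\qquad\beta_1=\arctan(s\tan\beta).$$

*b) Two scalar functions.* Define $\phi$ and $\psi$, even in $t$, as follows. For $|\vartheta|<a$,
$$\phi=-\operatorname{Re}(r+it)^{\gamma+1},\qquad\psi=\frac{(s^2-1)(\gamma+1)}4\rho^{\gamma+1}\Big(\cos(\gamma-1)\vartheta-\frac{\cos(\gamma+1)\vartheta}{R(a)}\Big).$$
For $|\vartheta|\geqslant a$,
$$\phi=\Lambda\operatorname{Im}(|t|+isr)^{\gamma+1},\qquad\psi=0.$$
By a), $\psi\geqslant0$, and $\psi$ vanishes together with its gradient for $|\vartheta|=a$. Direct differentiation gives, in each region,
$$\psi_{rr}+\psi_{tt}=\phi_{rr}+s^2\phi_{tt}.\tag{16}$$

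On the ray $\vartheta=a$, the two values of $(\phi_r,\phi_t)$ are positive multiples of
$$(-\cos\gamma a,\ \sin\gamma a)\qquad\text{and}\qquad\Lambda(s\cos\gamma\beta_1,\ \sin\gamma\beta_1).$$
Both sines are positive. So the gradients agree for some $\Lambda>0$ provided that
$$Z(\gamma,s):=s\cot\gamma\beta_1+\cot\gamma a=0.\tag{17}$$
By Euler's identity, the values of $\phi$ then agree too.

Assume (17). Near the axis $\phi$ is odd and analytic in $r$. Hence $\Phi=\phi/r$ and $\Psi=\psi/r$ belong to $C^{1,1}_{loc}(R^4\setminus\{0\})$; both are homogeneous of degree $\gamma$. The function $\mu_*=-\Delta\Phi$ vanishes for $|\vartheta|<a$, while for $|\vartheta|>a$
$$\mu_*=\Lambda(s^2-1)\gamma(\gamma+1)\,r^{-1}\operatorname{Im}(|t|+isr)^{\gamma-1}>0.$$

*c) The displacement.* As $\gamma$ is not an integer, $\Delta_{S^3}+\gamma(\gamma+2)$ is invertible. So the equation
$$\Delta z_*=(\Delta\Phi)e+(s^2-1)\nabla\Phi_t$$
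has a solution which is homogeneous of degree $\gamma$ and lies in $W^{2,p}(S^3)$ for all finite $p$. In particular $z_*\in H^2_{loc}(R^4)$, and $\nabla z_*$ is locally Hölder continuous.

By this equation and (16), the functions $z_*\cdot e-\Psi$ and $\operatorname{div}z_*-s^2\Phi_t$ are harmonic. They are homogeneous of noninteger degrees, so they vanish. Thus $z_*\cdot e=\Psi\geqslant0$ and $\mu_*\Psi=0$. Since $ks^2=1-s^2$,
$$Lz_*=\mu_*e-(s^2-1+ks^2)\nabla\Phi_t=\mu_*e.$$

*d) Solution of (17).* For fixed $\gamma$,
$$Z(\gamma,1)=\frac{\sin(\gamma\pi/2)}{\sin\gamma\beta\,\sin\gamma a}>0,\qquad\lim_{s\to\infty}Z(\gamma,s)=-\infty.$$
This gives a root $s>1$ and proves the last assertion of the theorem.

Now fix $k\in\,]-1,-2/3[$, that is, $s^2>3$. As $\gamma\to1$ we have $a\to\pi/2$, and so $Z\to+\infty$. As $\gamma\to2$ we again have $a\to\pi/2$, because $\sin4\vartheta+2\sin2\vartheta>0$ on $[\pi/4,\pi/2[$. Then $\beta_2=\pi-\gamma a\to0$, and $D(a)=0$ reads $\sin2\beta_2=\gamma\sin2\beta$. Hence
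$$-\cot\gamma a=\frac{2\cos^2\beta_2}{\gamma\sin2\beta}=\frac1{\gamma\beta}\Big(1+\big(\tfrac23-\gamma^2\big)\beta^2+O(\beta^4)\Big),$$
$$s\cot\gamma\beta_1=\frac1{\gamma\beta}\Big(1+\tfrac13(s^2-1-\gamma^2s^2)\beta^2+O(\beta^4)\Big).$$
It follows that, for $\gamma$ near 2,
$$Z=\frac{(\gamma^2-1)(3-s^2)}{3\gamma}\,\beta+O(\beta^3)<0.$$
So (17) has a root $\gamma\in\,]1,2[$, and the theorem is proved.

No singularity of degree $\gamma\leqslant1$ can occur for (15), because the dilatation satisfies a scalar elliptic equation across the free boundary.

**Theorem 4.** *For the system (15), with any $n\geqslant2$, $k>-1$ and any $f$, $\delta$ as in Section 1, we have $u\in C^{1,\alpha}_{loc}(\Omega)$, where $\alpha>0$ depends only on $n$ and $k$. If $n\geqslant4$, no $\alpha>0$ works for all $k$.*

**Proof.** Put now $z=u-\delta e$ and $w=z\cdot e\geqslant0$, so that $Lz+g=\mu e$. We first recall the known $H^2$ estimate (cf. [5]). For $0\leqslant\zeta\in C_0^\infty(\Omega)$ we have $L(\zeta z)-\zeta\mu e\in L^2$. The functional $\zeta\mu$ vanishes on $\zeta w$ and is nonnegative on its translates. Testing with minus a central second difference quotient of $\zeta z$ therefore bounds the first difference quotients of $\nabla(\zeta z)$ in $L^2$. Thus $z\in H^2_{loc}$ and $\mu\in L^2_{loc}$.

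Let $v=\operatorname{div}z\in H^1_{loc}$, and let $\chi$ be the characteristic function of $\{w=0\}$. Almost everywhere, $\Delta w=0$ on this set and $\mu=0$ outside it. Hence
$$\mu=\chi\,(g-k\nabla v)\cdot e.$$
The divergence of the system is $-(1+k)\Delta v=\operatorname{div}(\mu e-g)$. Substituting $\mu$, we get
$$-\operatorname{div}\Big(\big((1+k)I-k\chi\,e\otimes e\big)\nabla v\Big)=\operatorname{div}\big(\chi(g\cdot e)e-g\big).$$
The eigenvalues of the coefficient matrix belong to $\{1,1+k\}$, and the vector field on the right is bounded. By the De Giorgi–Nash theorem ([7], Theorem 8.24), $v\in C^{0,\alpha}_{loc}$ for some $\alpha(n,k)\in\,]0,1[$.

Caccioppoli's inequality now gives $\int_{|x-x_0|<r}|\nabla v|^2dx\leqslant Kr^{n-2+2\alpha}$ for small $r$, locally uniformly in $x_0$. Since $\Delta z=g-\mu e-k\nabla v$, it follows that
$$\int_{|x-x_0|<r}|\Delta z|\,dx\leqslant Kr^{n-1+\alpha}.$$
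The Newtonian potential of a compactly supported density with this growth has a gradient of class $C^{0,\alpha}$. Hence $z$, and with it $u$, belongs to $C^{1,\alpha}_{loc}$. The last assertion follows from Theorem 3 with $\gamma$ close to 1.

**Remark.** In $R^4$ the entry $e\cdot Ge$ of the fundamental matrix of (15) is a positive multiple of $(2+k)|x|^{-2}+2k(x\cdot e)^2|x|^{-4}$. It changes sign exactly when $k<-2/3$, which is the range of Theorem 3. We do not know whether positivity of this entry is enough for the conclusion of Theorem 2. In particular, for positive $k$ which are not small, as in ordinary elastic materials, Theorems 1 (ii) and 4 apply, but the existence of a fixed weight for Dini data is not decided here.

## REFERENCES

1. Agmon S., Douglis A., Nirenberg L. — *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II*, Comm. Pure Appl. Math., 17, 1964, 35–92.
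2. Andersson J. — *Optimal regularity for the Signorini problem and its free boundary*, Invent. Math., 204, 2016, 1–82.
3. Andersson J., Lindgren E., Shahgholian H. — *Optimal regularity for the no-sign obstacle problem*, Comm. Pure Appl. Math., 66, 2013, 245–262.
4. Caffarelli L. A. — *The obstacle problem revisited*, J. Fourier Anal. Appl., 4, 1998, 383–402.
5. Frehse J. — *On systems of second-order variational inequalities*, Israel J. Math., 15, 1973, 421–429.
6. Gigli N., Mosconi S. — *The abstract Lewy–Stampacchia inequality and applications*, arXiv:1401.4911.
7. Gilbarg D., Trudinger N. S. — *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.
8. Hildebrandt S., Widman K.-O. — *Variational inequalities for vector-valued functions*, J. Reine Angew. Math., 309, 1979, 191–220.
9. Ilioi C. — *On a class of penalty functional methods for solution of convex optimization problems*, An. Şt. Univ. „Al. I. Cuza” Iaşi, s. I a Mat., 34, f. 1, 1988.
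10. Ito K., Kunisch K. — *Semi-smooth Newton methods for variational inequalities of the first kind*, ESAIM: M2AN, 37, 2003, 41–62.
11. Lewy H., Stampacchia G. — *On the smoothness of superharmonics which solve a minimum problem*, J. Analyse Math., 23, 1970, 227–236.
12. Moffatt H. K. — *Viscous and resistive eddies near a sharp corner*, J. Fluid Mech., 18, 1964, 1–18.
13. Monneau R. — *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal., 13, 2003, 359–389.
14. Petrosyan A., Shahgholian H., Uraltseva N. — *Regularity of Free Boundaries in Obstacle-Type Problems*, Amer. Math. Soc., Providence, 2012.
15. Piersanti P. — *On the improved interior regularity of the solution of a second order elliptic boundary value problem modelling the displacement of a linearly elastic elliptic membrane shell subject to an obstacle*, Discrete Contin. Dyn. Syst., 42, 2022, 1011–1037.
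16. Schumann R. — *Regularity for Signorini's problem in linear elasticity*, Manuscripta Math., 63, 1989, 255–291.
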